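\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ext}{\mathcal{E}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bnu}{{\boldsymbol{\nu}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\tm}{t_{\mathrm{mix}}}
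\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}

\title{Random Transpositions on Multi-way Contingency Tables:\\ Spectrum and Mixing Time from Every Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simper found the spectrum of the random transpositions chain on two-way contingency tables and bounded its mixing time in special cases. This paper extends the spectral theorem to $d$-way tables with fixed one-way margins. The multiplicities are products of Kronecker coefficients and Kostka numbers, and the eigenspaces split into orthogonal polynomials with degrees in an explicit range. The eigenfunctions are then used to determine the total variation mixing time, for all margins and from every starting table with $n$ entries. The error is $O(n)$, with a constant depending only on $d$ and the accuracy. For an $I\times J$ table whose expected counts are at least $1$, the answer is $\frac n4\log\big(\chi^2+\sqrt{(I-1)(J-1)}\big)+O(n)$, where $\chi^2$ is Pearson's statistic of the starting table. For fixed $d$, a formula for the worst-case mixing time and a necessary and sufficient condition for cutoff follow.
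\end{abstract}

\section{Introduction}

A sample of $n$ individuals, each classified by $d$ categorical features, is summarized by a $d$-way contingency table. If the features are independent, the law of the table given its one-way margins is the Fisher-Yates distribution. A natural Markov chain with this stationary law repeatedly lets two random individuals exchange the value of one feature.

For $d=2$ this chain was studied by Simper \cite{simper}. The main theorem there, Theorem 1.6, gives the eigenvalues, expresses their multiplicities by Kostka numbers, and identifies the eigenfunctions as orthogonal polynomials. It is applied to prove a general lower bound on the mixing time and upper bounds for some two-rowed tables. Section 5.2 of \cite{simper} defines the chain for $d=3$ and asks for a double coset description of its state space.

The present paper proves the spectral theorem for every $d$. It then uses the eigenfunctions to obtain matching upper and lower bounds on the mixing time, with no condition on the margins, the number of categories, or the starting table.

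\subsection{Multi-way Tables as Double Cosets}

Fix $d\ge2$ and partitions $\lambda^1,\dots,\lambda^d$ of $n$, where $\lambda^r$ has $I_r\ge2$ parts, in decreasing order. Write $[n]=\{1,\dots,n\}$. The set of \emph{cells} is $\X=\prod_r[I_r]$. Let $\T$ be the set of tables $T:\X\to\{0,1,2,\dots\}$ with $\sum_{x:x_r=i}T(x)=\lambda^r_i$ for all $r,i$.

Take $d$ decks of $n$ cards, and write the \emph{letter} $i$ on $\lambda^r_i$ cards of deck $r$. An element $\sigma\in S_n^d$ deals card $\sigma_r(a)$ of deck $r$ to individual $a$. Thus left multiplication permutes cards and right multiplication permutes individuals. The letters held by $a$ form a cell $y_a\in\X$. Call $\by=(y_1,\dots,y_n)$ the \emph{array} of $\sigma$. Counting the individuals in each cell gives the table of $\sigma$.

\begin{lemma}\label{lem:coset}
This map identifies $\T$ with the double cosets $(S_{\lambda^1}\times\dots\times S_{\lambda^d})\backslash S_n^d/S_n$, where the $S_{\lambda^r}$ are Young subgroups and $S_n$ is embedded diagonally. The uniform distribution on $S_n^d$ induces the Fisher-Yates distribution
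\[
\pi(T)=\frac{\prod_{r,i}\lambda^r_i!}{(n!)^{d-1}\prod_xT(x)!}.
\]
\end{lemma}

\begin{proof}
Two deals have the same array exactly when they differ by permuting cards with equal letters. Two arrays have the same table exactly when they differ by permuting individuals. A table comes from $n!/\prod_xT(x)!$ arrays, and each of these comes from $\prod_{r,i}\lambda^r_i!$ deals.
\end{proof}

\subsection{Markov Chain and Main Results}

\begin{definition}
One step of the \emph{random transpositions chain} $P$ on $\T$ chooses $r\in[d]$ and $a,b\in[n]$, independently and uniformly, and exchanges the $r$th letters of individuals $a$ and $b$.
\end{definition}

For $d=2,3$ these are the chains of \cite{simper}. For a partition $\nu$ of $n$, let $\chi_\nu$ be the irreducible character, let $K_{\nu\lambda}$ be the Kostka number, and put
\[
\beta_\nu=\frac1n+\frac1{n^2}\sum_j\big[\nu_j^2-(2j-1)\nu_j\big].
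\]
The \emph{level} of $\nu$ is $n-\nu_1$. The \emph{Kronecker coefficient} of $\bnu=(\nu^1,\dots,\nu^d)$ is $g(\bnu)=\frac1{n!}\sum_{w\in S_n}\prod_r\chi_{\nu^r}(w)$. Let $\mathcal P_j\subset\ell^2(\pi)$ be the polynomials of degree at most $j$ in the entries of the table. The \emph{orthogonal polynomials of degree $j$} form the orthogonal complement $\mathcal V_j$ of $\mathcal P_{j-1}$ in $\mathcal P_j$.

\begin{theorem}\label{thm:ev}
There is an orthogonal decomposition $\ell^2(\pi)=\bigoplus_\bnu\mathcal H_\bnu$, over $d$-tuples of partitions of $n$, with the following properties.
\begin{enumerate}[(a)]
\item $P$ acts on $\mathcal H_\bnu$ as the scalar $\frac1d\sum_r\beta_{\nu^r}$.
\item $\dim\mathcal H_\bnu=g(\bnu)\prod_rK_{\nu^r\lambda^r}$.
\item If $k_r$ is the level of $\nu^r$, then $\mathcal H_\bnu$ is the direct sum of the spaces $\mathcal H_\bnu\cap\mathcal V_j$ with
\[
\max_rk_r\le j\le\tfrac12(k_1+\dots+k_d).
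\]
\end{enumerate}
\end{theorem}

For $d=2$ one has $g(\nu,\nu')=\one(\nu=\nu')$. This recovers Theorem 1.6 of \cite{simper}, and (c) shows that the degree is exactly $n-\nu_1$.

Now define the mixing time from a given table,
\[
\tm(T,\epsilon)=\min\{j\ge0:\|P^j(T,\cdot)-\pi\|_{TV}\le\epsilon\}.
\]
Put $p_r(i)=\lambda^r_i/n$. For $U\subset[d]$ let $T_U$ be the marginal table of $T$ on $\X_U=\prod_{r\in U}[I_r]$. Its expected counts, residuals and effective degrees of freedom are
\[
m_U(x)=n\prod_{r\in U}p_r(x_r),\qquad\Delta_U=T_U-m_U,\qquad
\df_U=\sum_{x\in\X_U:\text{ all }x_r\ge2}\min(1,m_U(x)).
\]
Set
\begin{equation}\label{eq:Phi}
\Phi_T(t)=\sum_{|U|\ge2}\ \sum_{x\in\X_U}\frac{e^{-2|U|t}\Delta_U(x)^2}{m_U(x)+e^{-|U|t}|\Delta_U(x)|}+\sum_{|U|\ge2}e^{-4|U|t}\,\df_U,
\end{equation}
and let $\tau(T)=\min\{t\ge0:\Phi_T(t)\le1\}$.

\begin{theorem}\label{thm:mix}
For each $d\ge2$ and $0<\epsilon<1$ there is a constant $C(d,\epsilon)$ such that, for all $n$, all margins and all $T\in\T$,
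\[
\Big|\tm(T,\epsilon)-\frac{dn}2\,\tau(T)\Big|\le C(d,\epsilon)\,n .
\]
In particular, for fixed $d$ there is cutoff with window $O(n)$ along any sequence of starting tables with $\tau(T)\to\infty$.
\end{theorem}

The first sum in \eqref{eq:Phi} measures how far the mean of the table is from equilibrium. The second measures how far its variance is. Below, $O(n)$ hides a constant depending only on $d$ and $\epsilon$.

\begin{corollary}\label{cor:dense}
Suppose $m_{[d]}(x)\ge1$ for every cell, so that $\df_U=\prod_{r\in U}(I_r-1)$. Let $\chi^2_U=\sum_x\Delta_U(x)^2/m_U(x)$ be Pearson's statistic of $T_U$. Then
\[
\tm(T,\epsilon)=\frac{dn}4\max_{|U|\ge2}\frac{\log(\chi_U^2+\sqrt{\df_U})}{|U|}+O(n).
\]
\end{corollary}

For the worst case, call a letter \emph{major} if it is on more than $n/2$ cards of its deck. Sort each deck by letter, rarest first. If the $a$th card of deck $r$ has letter $i$, put $w_r(a)=0$ when $i$ is major and $w_r(a)=1/p_r(i)$ otherwise. Define
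\[
\Phi^*(t)=\max_{r<r'}\sum_{a=1}^n\min\big(e^{-2t},\,e^{-4t}w_r(a),\,e^{-4t}w_{r'}(a)\big),\qquad\tau^*=\min\{t\ge0:\Phi^*(t)\le1\}.
\]

\begin{corollary}\label{cor:worst}
For all margins, $\max_T\tm(T,\epsilon)=\frac{dn}2\tau^*+O(n)$. A sequence of chains with $d$ fixed and $n\to\infty$ has worst-case cutoff if and only if the second largest of the $d$ numbers $n-\lambda_1^r$ tends to infinity.
\end{corollary}

\begin{example}
Let every margin have $I$ equal parts. The worst-case mixing time is $\frac{dn}8\log(nI)+O(n)$. If $d=2$ and $I^2$ divides $n$, the chain started at the constant table has the stationary mean at all times, but still needs $\frac n4\log I+O(n)$ steps. If $d=3$, $n=I^2$ and $T$ is the table of a Latin square, all two-way residuals vanish. Here $\Phi_T(t)$ is of order $n\min(e^{-3t},Ie^{-6t})$, and the mixing time is $\frac38n\log n+O(n)$.
\end{example}

\subsection{Related Work}

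Given Lemma \ref{lem:coset}, parts (a) and (b) of Theorem \ref{thm:ev} are an instance of the theory of double coset chains of Diaconis, Ram and Simper \cite{DRS}. Summing (b) over $\bnu$ gives a formula for $|\T|$ that goes back to Snapper \cite{snapper}; see also \cite{AV}.

The sharp mixing results that I know of concern $d=2$ and special margins. Diaconis and Shahshahani treated permutations \cite{DS81} and the Bernoulli-Laplace urn \cite{DS87}, and Teyssier \cite{teyssier} found the limit profile for permutations. Shen \cite{shen1,shen2} found the cutoff time and profile for decks in which every card is repeated $l$ times, that is, for margins $(1^n)$ and $(l^{n/l})$. Kortchemski, Bu\v{s}i\'c and Massouli\'e \cite{KBM} prove worst-case cutoff with window $O(n)$ when the size of the table and the proportions $p_r$ are fixed, and they also allow structural zeros. Related urn models with fixed numbers of urns and colours are analyzed in \cite{GHS,GP}. Theorem \ref{thm:mix} covers unequal margins, growing and sparse tables, all starting states and all $d$. It does not give a limit profile.

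Several tools have earlier sources. The block process in Lemma \ref{lem:block} is a continuous-time version of a construction of White \cite{white}; a short proof by characters is included. The extension in Section \ref{sec:coef} is in the spirit of the harmonic extension of functions on a slice of the cube, studied by Filmus and Mossel \cite{FM}. The expansion behind Lemma \ref{lem:sym} is the one used for permutation mixtures by Han and Niles-Weed \cite{HNW1}, who prove related inequalities for centered matrices in \cite{HNW2}. The passage to discrete time follows an idea of Hermon and Peres \cite{HP}.

\subsection{Outline}

Section \ref{sec:back} collects facts about random transpositions on one deck. Section \ref{sec:ev} proves Theorem \ref{thm:ev} and extends the eigenfunctions to arrays with arbitrary margins. This extension allows calculations with independent letters. Section \ref{sec:mix} proves Theorem \ref{thm:mix} and its corollaries, and Section \ref{sec:future} lists open questions.

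\section{Background}\label{sec:back}

Unless another dependence is shown, constants $C$ and $O(\cdot)$ in the proofs depend only on $d$. Write $a_{[j]}=a(a-1)\cdots(a-j+1)$, and note that $a_{[j]}\ge(a/e)^j$ for integers $0\le j\le a$.

\subsection{Representations of $S_n$}

The real functions on $S_n$ are the orthogonal sum of the isotypic components $\W_\nu\cong S^\nu\otimes S^\nu$, where $S^\nu$ is irreducible of dimension $\dim\nu$. Let $\nu$ have level $k$, and let $\bar\nu$ be $\nu$ without its first row. Facts (R1) and (R2) follow from the rules of Young and Pieri \cite{JK}, and (R3) is in \cite{DS81}.
\begin{enumerate}
\item[(R1)] The $S_\lambda$-fixed subspace of $S^\nu$ has dimension $K_{\nu\lambda}$.
\item[(R2)] The dimension of the $S_{n-j}$-fixed subspace is the number of standard tableaux of shape $\nu$ with $1,\dots,n-j$ in the first row. This is at most $\binom jk\dim\bar\nu$, and is zero for $j<k$. For $j=k$ the subspace is $S^{\bar\nu}$, as a representation of the complementary $S_k$.
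\item[(R3)] A random transposition step acts on $S^\nu$ as $\beta_\nu$, and $|\beta_\nu|\le1-2/n$ for $\nu\ne(n)$. In particular $\sum_{a<b}((ab)-1)$ acts on $S^{(n-i,i)}$ as $-i(n+1-i)$.
\end{enumerate}

For a partition $\alpha$ of $n$, choose a uniform set partition of $[n]$ with block sizes $\alpha$, and shuffle each block uniformly. Let $Z_\alpha$ be the law of the resulting permutation. It is central in the group algebra, and by (R1) it acts on $S^\nu$ as $K_{\nu\alpha}/\dim\nu\in[0,1]$.

\begin{lemma}\label{lem:Z}
If $n-\alpha_1\le qn$ with $q\le1/2$, and $\nu$ has level $k$, then $K_{\nu\alpha}/\dim\nu\le(2q)^k$.
\end{lemma}

\begin{proof}
Put $j=n-\alpha_1$. By (R2), $K_{\nu\alpha}\le\binom jk\dim\bar\nu$, so assume $k\le j$. Placing $1,\dots,k$ in the first row and any $k$ other numbers in the lower rows shows $\dim\nu\ge\binom{n-k}k\dim\bar\nu$. The ratio is at most $(j/(n-k))^k\le(2q)^k$.
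\end{proof}

\subsection{Random Transpositions on $S_n$}

Let $\mathcal L=\frac1n\sum_{a<b}((ab)-1)$. The semigroup $H_t=\exp(\frac{dn}2t(P-I))$ runs $e^{t\mathcal L}$ independently on the $d$ decks. At time $t$, the card held by an individual is its original card with probability $e^{-t}$, and is otherwise uniform.

\begin{lemma}\label{lem:block}
There is a Markov process $\alpha(t)$ on partitions of $n$, with $\alpha_1(t)$ nondecreasing, such that $e^{t\mathcal L}=\E Z_{\alpha(t)}$. The time $\zeta=\inf\{t:\alpha_1(t)\ge n/2\}$ satisfies
\[
\E\zeta\le120,\qquad\E\big[1-\alpha_1(t)/n\mid\zeta\big]\le\min(1,e^{\zeta-t}).
\]
\end{lemma}

\begin{proof}
Start at $(1^n)$. For every pair of parts $a\ge b$ and every $1\le l\le b$, replace $(a,b)$ by $(a+l,b-l)$ at rate $(a-b+2l)/n$. The total rate for the pair is $b(a+1)/n$.

In the group algebra of $S_N$, with $N=a+b$,
\begin{equation}\label{eq:two}
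\sum_{u<v}((uv)-1)\,Z_{(a,b)}=\sum_{j=0}^{b-1}(N-2j)\big(Z_{(N-j,j)}-Z_{(a,b)}\big).
\end{equation}
Indeed, $Z_{(N-j,j)}$ acts as $1/\dim\nu$ for $\nu=(N-i,i)$ with $i\le j$, and as $0$ for all other $\nu$. So \eqref{eq:two} follows from (R3) and $\sum_{j<i}(N-2j)=i(N+1-i)$.

Now apply $\mathcal L$ to the uniform measure on the Young subgroup of a set partition. Transpositions inside a block contribute nothing, so the result is a sum over pairs of blocks. Averaging over conjugation and using \eqref{eq:two} with $j=b-l$ gives $\mathcal LZ_\alpha=\sum_{\alpha'}\mathrm{rate}(\alpha,\alpha')(Z_{\alpha'}-Z_\alpha)$. Hence $e^{t\mathcal L}=\E Z_{\alpha(t)}$.

Every move decreases $\sum_i\sqrt{\alpha_i}$. A move with $l\ge b/2$ decreases it by at least
\[
2\sqrt b-\sqrt{b-l}-\sqrt{b+l}\ge2-\sqrt{1/2}-\sqrt{3/2}>1/15,
\]
and such moves have total rate at least $ab/(2n)$ for the pair. Before time $\zeta$ we have $\sum_{i<j}\alpha_i\alpha_j\ge n^2/4$. So $\frac1n\sum_i\sqrt{\alpha_i}\in[0,1]$ has drift at most $-1/120$ before $\zeta$, and $\E\zeta\le120$.

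Finally, $Y=n/\alpha_1-1$ never increases. A move with $a=\alpha_1$ decreases it by at least $n/(a(a+1))$, so its drift is at most $-\sum_{i\ge2}\alpha_i/\alpha_1=-Y$. Since $Y\le1$ at time $\zeta$ and $1-\alpha_1/n\le Y$, the strong Markov property gives the last claim.
\end{proof}

\subsection{A Truncated Chi-squared Statistic}

For $m>0$ let $h(u,m)=u^2/(m+|u|)$. This function increases in $|u|$ and decreases in $m$. It is convex and homogeneous of degree one in $(u,m)$, hence subadditive. For $c\ge1$,
\begin{gather*}
\tfrac12\min(|u|,u^2/m)\le h(u,m)\le\min(|u|,u^2/m),\\
c\,h(u,m)\le h(cu,m)\le c^2h(u,m),\qquad h(u+u',m)\le2h(u,m)+2h(u',m).
\end{gather*}
Put $N_U(u)=\sum_{x\in\X_U}h(u(x),m_U(x))$ and $p_U=\bigotimes_{r\in U}p_r$. If $V\subset U$ and $u$ is a function on $\X_V$, homogeneity gives $N_U(u\otimes p_{U\setminus V})=N_V(u)$. With $\rho=e^{-t}$ and $\rho_U=\rho^{|U|}$,
\[
\Phi_T(t)=\sum_{|U|\ge2}\big[N_U(\rho_U\Delta_U)+\rho_U^4\,\df_U\big].
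\]
Note that $\Delta_U=0$ for $|U|\le1$. The bounds above, together with $\sum_x|\Delta_U(x)|\le2n$ and $\df_U\le n$, give
\begin{equation}\label{eq:decay}
\Phi_T(t+c)\le e^{-2c}\Phi_T(t)\quad(c\ge0),\qquad\tau(T)\le\tfrac12\log n+C.
\end{equation}

\section{Eigenvalues and Eigenfunctions}\label{sec:ev}

By Lemma \ref{lem:coset}, $\ell^2(\pi)$ is the space of functions on $S_n^d$ that are invariant under $\prod_rS_{\lambda^r}$ on the left and the diagonal $S_n$ on the right. Let $\mathcal H_\bnu$ be its intersection with $\W_\bnu=\bigotimes_r\W_{\nu^r}$.

\begin{proof}[Proof of Theorem \ref{thm:ev}(a) and (b)]
The projections onto the $\W_\bnu$ commute with left and right translations, so the $\mathcal H_\bnu$ decompose $\ell^2(\pi)$. A step in deck $r$ acts on $\W_\bnu$ as $\beta_{\nu^r}$, which gives (a). In $\bigotimes_rS^{\nu^r}$, the fixed subspaces of the two subgroups have dimensions $\prod_rK_{\nu^r\lambda^r}$ and $g(\bnu)$. The space $\mathcal H_\bnu$ is their tensor product, which gives (b).
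\end{proof}

\subsection{Coefficients of Eigenfunctions}\label{sec:coef}

Consider one deck first. A \emph{matching} $\fm$ is a partial bijection from individuals to cards. For $F\in\W_\nu$ of level $k$, put
\[
\widehat F(\fm)=\one(|\fm|=k)\,\gamma_\nu\,\E[F(\sigma)\mid\fm\subset\sigma],\qquad\gamma_\nu=\frac{\dim\nu}{\binom nk\dim\bar\nu},
\]
where $\sigma$ is uniform. By (R2) with $j=n$, $\gamma_\nu\le1$. Extend this definition linearly to all $F$, and to $d$ decks by tensor products.

Suppose $F$ depends only on the array. Then $\widehat F(\fm_1,\dots,\fm_d)$ depends only on the sets $\bJ=(J_1,\dots,J_d)$ of matched individuals and on the letters they receive. Define $f_\bJ(\by)$, for \emph{every} $\by\in\X^n$, to be this coefficient for the letters $(y_{a,r})_{a\in J_r}$. If these letters cannot be supplied by distinct cards, put $f_\bJ(\by)=0$. The \emph{extension} of $F$ is
\[
\Ext F=\sum_\bJ f_\bJ .
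\]
Norms and inner products on $\X^n$ refer to independent letters $y_{a,r}\sim p_r$. Write $|\bJ|=\sum_r|J_r|$, and let $F_k$ be the sum of the components of $F$ whose $d$ levels add up to $k$.

It is convenient to order the individuals. For fixed sizes $|J_r|=k_r$ with sum $k$, list $J_1,\dots,J_d$ one after another as $\ba\in[n]^k$, list the corresponding letters as $\bi$, and write the coefficient as $f(\ba,\bi)$. Put $f(\ba,\bi)=0$ if two entries of $\ba$ belonging to the same deck are equal. If $F$ depends only on the table, then $f(\cdot,\bi)$ is invariant under the diagonal action of $S_n$.

\begin{lemma}\label{lem:coef}
Let $F$ depend only on the array.
\begin{enumerate}[(a)]
\item $\Ext F=F$ on arrays with margins $\lambda^1,\dots,\lambda^d$.
\item $\sum_{|\bJ|=k}\|f_\bJ\|^2\le e^k\,\E F_k(\sigma)^2$.
\item The sum of $f(\ba,\bi)$ over any one coordinate of $\ba$ is zero.
\end{enumerate}
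\end{lemma}

\begin{proof}
For one deck, let $E_J$ be conditional expectation given $\sigma|_J$. It averages over a copy of $S_{n-|J|}$, so it preserves each $\W_\nu$. The sum $\sum_{|J|=k}E_J$ is central. If $\nu$ has level $k$, taking traces and using (R2) shows that this sum acts on $\W_\nu$ as $1/\gamma_\nu$. Hence, for $F\in\W_\nu$,
\begin{equation}\label{eq:expand}
F(\sigma)=\sum_{\fm\subset\sigma}\widehat F(\fm),\qquad\sum_{|J|=k}\E(\gamma_\nu E_JF)^2=\gamma_\nu\E F^2\le\E F^2 .
\end{equation}
Both statements tensorize, and the first gives (a).

By orthogonality of the $\W_\bnu$, the second gives $\sum_{|\bJ|=k}\E f_\bJ^2\le\E F_k^2$ for the array of a uniform deal. In one deck, a possible assignment of letters to $j$ individuals, using letter $i$ exactly $j_i$ times, has probability
\[
\prod_i(\lambda_i)_{[j_i]}\big/n_{[j]}\ge e^{-j}\prod_i(\lambda_i/n)^{j_i}.
\]
Since $f_\bJ$ vanishes on impossible assignments, (b) follows.

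For (c), fix the cards and sum over the holder of one of them, say in deck $r$. For each component of $F$, the result is a multiple of a conditional expectation given only $k_r-1$ cards of that deck. It vanishes by (R2).
\end{proof}

\subsection{Orthogonal Polynomials}

For $\ba\in[n]^k$, let $s(\ba)$ be the number of values that occur exactly once in $\ba$. The next lemma shows that coefficients with $s(\ba)>0$ are determined by the others, and are comparatively small.

\begin{lemma}\label{lem:single}
Let $k\ge1$. Suppose $f:[n]^k\to\mathbb R$ is invariant under the diagonal action of $S_n$ and sums to zero in each coordinate.
\begin{enumerate}[(a)]
\item If $f(\ba)=0$ whenever $s(\ba)=0$, then $f=0$.
\item With $\theta=\min(1,k/n)^{1/4}$, one has $\sum_\ba\theta^{-2s(\ba)}f(\ba)^2\le e^{3k}\sum_\ba f(\ba)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose the value $a_l$ occurs once in $\ba$, and the other coordinates take $u$ distinct values. Then $u<\min(k,n)$, and summing over coordinate $l$ gives
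\[
(n-u)f(\ba)=-\sum_bf(\ba^{l\to b}).
\]
Here $b$ runs over those $u$ values and $\ba^{l\to b}$ has $a_l$ replaced by $b$. Each $s(\ba^{l\to b})$ equals $s(\ba)-1$ or $s(\ba)-2$, so (a) follows by induction.

Part (b) is trivial for $k>n/2$. Otherwise let $w_s=\sum_{s(\ba)=s}f(\ba)^2$. Square the identity, apply Cauchy-Schwarz, and sum over the pairs $(\ba,l)$ with $s(\ba)=s$. Each pair $(\ba^{l\to b},l)$ arises $n-u$ times, and $u/(n-u)\le2k/n$. Hence $sw_s\le\frac{2k^2}n(w_{s-1}+w_{s-2})$. So $v_s=(n/k)^{s/2}w_s$ satisfies $sv_s\le2k(v_{s-1}+v_{s-2})$. The Taylor coefficients of $\exp(2kz+kz^2)$ satisfy this recursion with equality. Therefore $\sum_sv_s\le e^{3k}w_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ev}(c)]
Let $\Sym$ denote averaging over permutations of the individuals. Applied to the indicator that $j$ given individuals lie in given cells, with $j_x$ of them in cell $x$, it yields $\prod_xT(x)_{[j_x]}/n_{[j]}$. So $\mathcal P_j$ is spanned by the functions $\Sym G$, where $G$ depends on the cells of a set $J$ of at most $j$ individuals.

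Such functions $G$ are characterized by invariance under $\prod_rS_{\lambda^r}$ on the left and $(S_{[n]\setminus J})^d$ on the right. The projection onto $\W_\bnu$ therefore preserves each $\mathcal P_j$. Being self-adjoint, it preserves each $\mathcal V_j$. Hence $\mathcal H_\bnu=\bigoplus_j(\mathcal H_\bnu\cap\mathcal V_j)$.

If $j<k_r$ for some $r$, the projection kills these $G$, by (R2). This gives the lower limit on the degree. Now let $k=\sum_rk_r\ge1$, and suppose $F\in\mathcal H_\bnu$ is orthogonal to $\mathcal P_{\lfloor k/2\rfloor}$. Then $F$ has conditional expectation zero given the cells of any set of at most $k/2$ individuals. If $s(\ba)=0$, then $\ba$ involves at most $k/2$ individuals, so $f(\ba,\bi)=0$. Lemmas \ref{lem:coef} and \ref{lem:single}(a) give $F=0$. For $k=0$, the space $\mathcal H_\bnu$ consists of the constants.
\end{proof}

\subsection{Extensions of Bounded Functions}

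Total variation requires pointwise control of the extension, as well as Lemma \ref{lem:coef}(b). Such control holds after two block shuffles. For one deck, let $R_a$ average the letter $y_a$ over its law $p$. Put $D_a=I-R_a$ and $D_B=\prod_{a\in B}D_a$.

\begin{lemma}\label{lem:deriv}
Consider one deck with margin $\lambda$. Suppose $n-\alpha_1\le qn$ with $q\le1/5$, and $\alpha_1'\ge n/2$. Let $F$ depend only on the array, with $|F|\le1$. For every array $\bx$ with margin $\lambda$ and every $B\subset[n]$,
\[
\big|D_B\Ext(Z_\alpha Z_{\alpha'}F)(\bx)\big|\le(24q)^{|B|}.
\]
\end{lemma}

\begin{proof}
Choose independent uniform set partitions $\A$ of the individuals and $\A'$ of the cards, with block sizes $\alpha$ and $\alpha'$. Let $A$ and $A'$ be the complements of their first blocks. Let $G$ be the average of $F$ over the Young subgroup of $\A'$ on the left and that of $\A$ on the right. Then $Z_\alpha Z_{\alpha'}F=\E_{\A,\A'}G$.

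The value $G(\sigma)$ depends only on the matching $\sigma\cap(A\times A')$. Since $|A|+|A'|\le n$, every matching in $A\times A'$ arises in this way. By M\"obius inversion there is a unique expansion $G(\sigma)=\sum_{\fm\subset\sigma}G^\flat(\fm)$ with $G^\flat$ supported on matchings in $A\times A'$. For these,
\begin{equation}\label{eq:mob}
G^\flat(\fm)=\sum_{\fm'\subset\fm}(-1)^{|\fm\setminus\fm'|}G(\fm').
\end{equation}

\emph{Step 1: $\E_{\A,\A'}G^\flat(\fm)=\widehat{Z_\alpha Z_{\alpha'}F}(\fm)$.} This is proved for all functions $F$ on $S_n$. By linearity take $F\in\W_\nu$, of level $k$.

Then $G\in\W_\nu$, so by \eqref{eq:expand} $G$ is a combination of indicators $\one(\fm\subset\sigma)$ with $|\fm|=k$. Average this expression over permutations of the two first blocks, which leaves $G$ unchanged. Consider the two-way table of $\sigma$ whose rows are $A^c$ and the points of $A$, and whose columns are $(A')^c$ and the points of $A'$. Each indicator becomes a constant times a product of falling factorials of entries of this table, of total degree $k$. The entries are affine functions of the variables $\one(\sigma(a)=c)$, $(a,c)\in A\times A'$. By uniqueness, $G^\flat(\fm)=0$ for $|\fm|>k$.

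For $|\fm|=j\le k$, the linear functional $F\mapsto\E_{\A,\A'}G^\flat(\fm)$ on $\W_\nu\cong S^\nu\otimes S^\nu$ is invariant under the stabilizer of $\fm$ in $S_n\times S_n$. This stabilizer is $S_{n-j}\times S_{n-j}$ times a diagonal $S_j$. By (R2) and Schur's lemma, the space of invariant functionals is zero for $j<k$. For $j=k$ it is one-dimensional, spanned by $F\mapsto\widehat F(\fm)$. Hence $\E_{\A,\A'}G^\flat=c\widehat F$, where by symmetry $c$ does not depend on $\fm$. Summing over $\fm\subset\sigma$ gives $Z_\alpha Z_{\alpha'}F=cF$, as required.

\emph{Step 2: a bound for fixed $\A$.} Since $F$ depends only on the array, $\E_{\A'}G^\flat(\fm)$ depends on the cards of $\fm$ only through their letters. By Step 1, $\Ext(Z_\alpha Z_{\alpha'}F)=\E_\A\Psi_\A$, where
\[
\Psi_\A(\by)=\sum_{J\subset A}\E_{\A'}G^\flat(\fm_J).
\]
Here $\fm_J$ is any matching that gives each $a\in J$ the letter $y_a$, and the term is omitted if there is none.

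Call a letter $i$ \emph{overfull} if $n_i=\#\{a\in A:y_a=i\}$ exceeds $\lambda_i$. Let $A_1\subset A$ be the individuals with overfull letters. Fix one matching $\fm_0$ that supplies the letters of all of $A\setminus A_1$. For $J_1\subset A_1$, the terms with $J\cap A_1=J_1$, if there are any, add up to $\E_{\A'}\sum_{\fm\subset\fm_0}G^\flat(\fm\cup\fm_{J_1})$. By \eqref{eq:mob}, the inner sum is zero unless $\fm_{J_1}\subset A\times A'$, and in that case it equals
\[
\sum_{\fm'\subset\fm_{J_1}}(-1)^{|J_1|-|\fm'|}\,G\big((\fm_0\cap(A\times A'))\cup\fm'\big).
\]
This has absolute value at most $2^{|J_1|}$. Therefore
\begin{equation}\label{eq:over}
|\Psi_\A(\by)|\le3^{|A_1|}\le\prod_{i\text{ overfull}}6^{n_i}2^{-\lambda_i}.
\end{equation}

\emph{Step 3: averaging over $\A$.} The function $\Psi_\A$ depends only on the letters in $A$, so $D_B\Psi_\A=0$ unless $B\subset A$. Expanding $D_B$ into $2^{|B|}$ terms, it suffices to prove
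\[
\E\big[\one(B\subset A)\,|\Psi_\A(\by)|\big]\le(12q)^{|B|}
\]
for each $\by$ that agrees with $\bx$ outside $B$.

Only the letters $y_a$ with $a\in B$ can be overfull, so there are at most $2^{|B|}$ possible sets $\mathcal O$ of overfull letters. Fix one. Let $\ell=\sum_{i\in\mathcal O}\lambda_i$ and $B'=\{a\notin B:x_a\in\mathcal O\}$, so that $|B'|\le\ell$. Then $\sum_{i\in\mathcal O}n_i\le|B|+|A\cap B'|$. Also $\P(J\subset A)\le q^{|J|}$ for all $J$. By \eqref{eq:over}, the contribution of $\mathcal O$ is at most
\[
6^{|B|}2^{-\ell}\sum_{J\subset B'}5^{|J|}\,\P(B\cup J\subset A)\le(6q)^{|B|}\Big(\frac{1+5q}2\Big)^\ell\le(6q)^{|B|}.\qedhere
\]
\end{proof}

\section{Mixing Time}\label{sec:mix}

Fix $T$ and write $\tau=\tau(T)$. The bounds are proved first for $H_t$ and then transferred to $P$.

\subsection{Upper Bound}

The next lemma measures how much is gained by forgetting the labels of the individuals. The subscripts op and HS denote the operator and Hilbert-Schmidt norms.

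\begin{lemma}\label{lem:sym}
Let $g_1,\dots,g_n$ be mean zero functions on $(\X,p_{[d]})$, and put $e_j(\by)=\sum_{|J|=j}\prod_{a\in J}g_a(y_a)$. Suppose their Gram matrix is $M=M'+M''$, with both terms positive semidefinite, and that for some $k\ge1$ and $L>0$,
\[
M'\one=0,\qquad\|M'\|_{\rm op}\le L\sqrt{kn},\qquad\one^{\top}M''\one\le Ln,\qquad\|M''\|_{\rm HS}\le Ln .
\]
Then $\sum_{j=1}^k\|\Sym e_j\|^2\le e^{CLk}$.
\end{lemma}

\begin{proof}
Put $c_j=(-1)^j(1-j)$, so that $\sum_{j\ge2}|c_j|3^{-j}=1/4$. Let $\xi=3e^{\mathrm i\vartheta}$, where $\vartheta$ has density $\frac1{2\pi}(1+2\sum_{j\ge2}c_j3^{-j}\cos j\vartheta)$ on $[0,2\pi]$. Then $\E\xi^j=c_j$ for all $j\ge0$. Equivalently, $\eta=1+\xi$ satisfies $\E e^{z\eta}=1+z$. So $\E\eta=1$ and $\E\eta^j=0$ for $j\ge2$.

Now let $\eta=\one+\xi$ and $\eta'=\one+\xi'$ be independent vectors of $n$ independent copies. Then $\E\,\eta_{a_1}\cdots\eta_{a_j}$ is the indicator that $a_1,\dots,a_j$ are distinct. Since the $g_a$ have mean zero, for $j\le n$,
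\[
\|\Sym e_j\|^2=\langle e_j,\Sym e_j\rangle=\frac1{j!\,n_{[j]}}\sum_{\substack{a_1,\dots,a_j\text{ distinct}\\b_1,\dots,b_j\text{ distinct}}}\prod_{l=1}^jM_{a_lb_l}=\frac{\E(\eta^\top M\eta')^j}{j!\,n_{[j]}} .
\]
Expand
\[
\eta^\top M\eta'=\one^\top M''\one+(\xi+\xi')^\top M''\one+\xi^\top M'\xi'+\xi^\top M''\xi'.
\]
The coordinates of $\xi$ are independent, bounded and centered. Hoeffding's inequality therefore gives $\|\xi^\top v\|_{L^{2k}}\le C\sqrt k\,|v|$ for every complex vector $v$, with $|v|$ the Euclidean norm.

We have $|M''\one|^2\le\|M''\|_{\rm op}\one^\top M''\one\le L^2n^2$ and $|M'\xi'|\le3Ln\sqrt k$. Minkowski's inequality, with the bound above for each row of $M''$, gives $\||M''\xi'|\|_{L^{2k}}\le C\sqrt k\,Ln$. Conditioning on $\xi'$ in the last two terms, we obtain $\|\eta^\top M\eta'\|_{L^{2k}}\le CLkn$. Since $n_{[j]}\ge(n/e)^j$, it follows that $\|\Sym e_j\|^2\le(CLk)^j/j!$ for $j\le k$. Sum over $j$.
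\end{proof}

\begin{proposition}\label{prop:upper}
For every $\epsilon>0$ there is $c=c(d,\epsilon)$ with $\|H_{\tau+c}(T,\cdot)-\pi\|_{TV}\le\epsilon$.
\end{proposition}

\begin{proof}
Let $\rho=e^{-\tau}$ and $q=\delta\rho$, where $\delta\le1/24$ is small in terms of $d$. Let $F$ be a function on $\T$ with $|F|\le1$. For each deck take partitions $\alpha,\alpha'$ with $n-\alpha_1\le qn$ and $\alpha_1'\ge n/2$, and apply $Z_\alpha Z_{\alpha'}$ in that deck. The result $F'$ is again a function on $\T$. We claim that
\begin{equation}\label{eq:claim}
|F'(T)-\E_\pi F|\le C\delta .
\end{equation}
This suffices. By Lemma \ref{lem:block}, $H_{\tau+2c}F$ is the average of $F'$ when the $2d$ partitions are independent, with $\alpha$ distributed as $\alpha(\tau+c)$ and $\alpha'$ as $\alpha(c)$. By Markov's inequality, splitting on whether $\zeta>c/2$, the conditions on the partitions fail with probability at most $d(360/c+e^{-c/2}/\delta)$. Take $\delta$ small and then $c$ large.

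To prove \eqref{eq:claim}, let $\bx$ be an array with table $T$, and put $\Psi=\Ext F'$. Then $F'(T)=\Psi(\bx)$.

\emph{Step 1: removing heavy cells.} For $|U|\ge2$, call $x\in\X_U$ \emph{heavy} if $\rho_UT_U(x)>2m_U(x)$, and \emph{light} otherwise. On a heavy cell, $\rho_U\Delta_U\ge\rho_UT_U/2>m_U$. On a light cell, $\rho_U|\Delta_U|\le2m_U$. Since $\Phi_T(\tau)\le1$,
\begin{equation}\label{eq:heavy}
\sum_U\sum_{x\text{ heavy}}\rho_UT_U(x)\le4,\qquad\sum_{x\text{ light}}\frac{\rho_U^2\Delta_U(x)^2}{m_U(x)}\le3,\qquad\rho_U^4\,\df_U\le1 .
\end{equation}
Say that $U$ is heavy for individual $a$ if the projection of $x_a$ to $\X_U$ is heavy. Sets with $|U|\le1$ are always light.

Let $R_{a,U}$ and $D_{a,U}$ be the products of the operators $R_a$ and $D_a$ over the decks in $U$. Then $\sum_UD_{a,U}R_{a,U^c}=I$. Put
\[
\Lambda_a=\sum_{U\text{ light for }a}D_{a,U}R_{a,U^c}=I-\sum_{U\text{ heavy for }a}\ \sum_{V\supset U}(-1)^{|V\setminus U|}D_{a,V}.
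\]
Lemma \ref{lem:deriv} bounds the $\ell^1$ norm of a linear functional of $F$, and $\ell^1$ norms multiply under tensor products. Hence $|(\prod_aD_{a,V_a})\Psi(\bx)|\le\prod_a(24q)^{|V_a|}$ for all sets $V_a\subset[d]$. Expanding the product and using \eqref{eq:heavy},
\begin{equation}\label{eq:L1}
\Big|\Big(\prod_a\Lambda_a\Big)\Psi(\bx)-\Psi(\bx)\Big|\le\exp\Big(2^d\sum_a\sum_{U\text{ heavy for }a}(24\delta)^{|U|}\rho_U\Big)-1\le C\delta^2 .
\end{equation}

\emph{Step 2: an inner product.} Let $\phi_{a,U}(y)=\prod_{r\in U}\big(\one(y_r=x_{a,r})/p_r(x_{a,r})-1\big)$ for $y\in\X$. Then
\[
\Big(\prod_a\Lambda_a\Big)\Psi(\bx)=\langle\Psi,\Xi\rangle,\qquad\Xi(\by)=\prod_a\sum_{U\text{ light for }a}\phi_{a,U}(y_a).
\]
Let $f_\bJ$ be the coefficients of $F'$, and put $\Psi_k=\sum_{|\bJ|=k}f_\bJ$. Then $\langle\Psi_0,\Xi\rangle=\E_\pi F$.

Fix $k\ge1$, and let $f_\bJ^\circ$ be $f_\bJ$ centered in each of its $k$ letters. The $f^\circ_\bJ$ are orthogonal, and $\|f_\bJ^\circ\|\le\|f_\bJ\|$. Moreover $\Psi_k=\sum_{|\bJ|=k}f_\bJ^\circ$. To see this, write the sum over $\bJ$ with given sizes as a sum over $\ba$, divided by $\prod_rk_r!$. A term in which the $l$th letter has been averaged depends on $a_l$ only through the first argument of $f$. So it sums to zero by Lemma \ref{lem:coef}(c).

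Let $\theta=\min(1,k/n)^{1/4}$, and let $s(\bJ)$ count the individuals lying in exactly one $J_r$. Put
\[
\widetilde\Psi_k=\sum_{|\bJ|=k}\rho^{-k}\theta^{-s(\bJ)}f_\bJ^\circ,\qquad
g_a=\theta\rho\sum_r\phi_{a,\{r\}}+\sum_{\substack{|U|\ge2\\U\text{ light for }a}}\rho_U\phi_{a,U}.
\]
The function $f_\bJ^\circ$ is orthogonal to $\prod_a\phi_{a,U_a}(y_a)$ unless $U_a=\{r:a\in J_r\}$ for all $a$, and in that case the weights just introduced cancel. Also $\widetilde\Psi_k$ is symmetric in the individuals. With $e_j$ as in Lemma \ref{lem:sym}, this gives
\begin{equation}\label{eq:pair}
\langle\Psi_k,\Xi\rangle=\Big\langle\widetilde\Psi_k,\prod_a(1+g_a(y_a))\Big\rangle=\Big\langle\widetilde\Psi_k,\sum_{j=1}^k\Sym e_j\Big\rangle .
\end{equation}
Apply Lemma \ref{lem:single}(b) to $f(\cdot,\bi)$ for each choice of sizes and letters. Then apply Lemma \ref{lem:coef}(b) and Lemma \ref{lem:Z}. The result is
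\begin{equation}\label{eq:norm}
\|\widetilde\Psi_k\|^2\le\rho^{-2k}e^{3k}e^k(2q)^{2k}=(2e^2\delta)^{2k}.
\end{equation}

\emph{Step 3: the Gram matrix.} We check the hypotheses of Lemma \ref{lem:sym} with $L=C$. Functions $\phi_{a,U}$ with different $U$ are orthogonal. So $M=M'+M''$, where $M'$ comes from the sets of size one and $M''=\sum_{|U|\ge2}M^U$ comes from the others.

The matrix $\big(\one(x_{a,r}=x_{b,r})/p_r(x_{a,r})-1\big)_{a,b}$ is $n$ times an orthogonal projection that kills $\one$. Hence $M'\one=0$ and $\|M'\|_{\rm op}\le d\theta^2n\le d\sqrt{kn}$.

Fix $|U|\ge2$ and write $m=m_U$. Let $T'$ be $T_U$ with its heavy entries set to zero. Let $\Pi$ be the orthogonal projection of $\ell^2(p_U)$ onto the functions centered in every coordinate. If $x_a$ projects to $x$, then $\phi_{a,U}=\Pi(\one_x/p_U)$. Since $\Pi$ kills constants, \eqref{eq:heavy} gives
\[
\one^\top M^U\one=\rho_U^2\|\Pi(T'/p_U)\|^2\le n\rho_U^2\sum_x\frac{(T'(x)-m(x))^2}{m(x)}\le n\Big(3+\sum_{x\text{ heavy}}m(x)\Big)\le5n .
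\]

Let $W$ be multiplication by $T'/m$. Then $M^U$ has the same nonzero eigenvalues as $n\rho_U^2\Pi W\Pi$. The diagonal entries of $\Pi$ are $\prod_{r\in U}(1-p_r(x_r))$, so
\[
n^{-2}\|M^U\|_{\rm HS}^2\le\rho_U^4\|\Pi W\|_{\rm HS}^2=\sum_x\rho_U^4\frac{T'(x)^2}{m(x)^2}\prod_{r\in U}(1-p_r(x_r)).
\]
If $T'(x)\ge2m(x)$, then $T'(x)\le2\Delta_U(x)$. Such a cell is light and nonempty, so $m(x)\ge\rho_U/2$. Its term is at most $8\rho_U^2\Delta_U(x)^2/m(x)$, and these terms add up to at most $24$.

If $0<T'(x)<2m(x)$, then $m(x)>1/2$, so $T'(x)^2/m(x)^2\le8\min(1,m(x))$. For any $z>0$, using $1-p_r(1)=\sum_{i\ge2}p_r(i)$,
\[
\sum_i(1-p_r(i))\min(1,zp_r(i))\le2\sum_{i\ge2}\min(1,zp_r(i)).
\]
Applying this in each coordinate bounds the total of these terms by $8\cdot2^d\rho_U^4\,\df_U\le C$. Thus $\|M''\|_{\rm HS}\le Cn$.

The $\Sym e_j$ are orthogonal. So Lemma \ref{lem:sym}, \eqref{eq:pair} and \eqref{eq:norm} give $|\langle\Psi_k,\Xi\rangle|\le(C\delta)^k$. Summing over $k\ge1$ and using \eqref{eq:L1} proves \eqref{eq:claim}.
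\end{proof}

\subsection{Lower Bound}

The lower bound uses a linear and a quadratic statistic. Their variances are controlled by a Poincar\'e inequality whose constant does not grow with time. For a transposition $o$ of two cards in one deck, put $\nabla_oF(\sigma)=F(o\sigma)-F(\sigma)$, and let $\Gamma F=\frac1n\sum_o(\nabla_oF)^2$.

\begin{lemma}\label{lem:poincare}
For every $F$ on $S_n^d$ and every $t\ge0$, $H_t(F^2)-(H_tF)^2\le242\,H_t\Gamma F$.
\end{lemma}

\begin{proof}
Differentiating $u\mapsto H_{t-u}((H_uF)^2)$ shows that the left side is $\int_0^tH_{t-u}\Gamma(H_uF)\,du$. We have $\nabla_oH_uF(\sigma)=\E\,\nabla_oF(\sigma w)$, where the coordinates of $w$ are independent with law $e^{u\mathcal L}$.

In the deck of $o$, generate $w$ by the block shuffle of Lemma \ref{lem:block}. If the holders under $\sigma$ of the two cards lie in the same block, the conditional expectation of $\nabla_oF(\sigma w)$ given the blocks is zero. They lie in different blocks with probability at most $2\E[1-\alpha_1(u)/n]$. By Cauchy-Schwarz,
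\[
\Gamma(H_uF)\le2\,\E[1-\alpha_1(u)/n]\;H_u\Gamma F .
\]
Finally, $\int_0^\infty\E[1-\alpha_1(u)/n]\,du\le\E\zeta+1\le121$.
\end{proof}

\begin{proposition}\label{prop:lower}
For every $\epsilon>0$ there is $c=c(d,\epsilon)$ such that $\|H_{\tau-c}(T,\cdot)-\pi\|_{TV}\ge1-\epsilon$ whenever $\tau\ge c+1$.
\end{proposition}

\begin{proof}
Let $t=\tau-c\ge1$ and $\rho=e^{-t}$. By \eqref{eq:decay}, $\Phi_T(t)\ge e^{2c}$, and $n\ge3$ if $c$ is large. We use Chebyshev's inequality in the usual form. If a statistic has variance at most $v$ under two laws, and its two means differ by $z$, then the laws are at distance at least $1-8v/z^2$.

For $|U|\ge2$, let $X$ be the $U$-marginal of the table at time $t$. Write $m=m_U$ and $m^t=m_U^t=\E X$. The decks are independent, so
\begin{equation}\label{eq:mean}
m^t-m=\sum_{V\subset U}(1-\rho)^{|U\setminus V|}\rho_V\,\Delta_V\otimes p_{U\setminus V}.
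\end{equation}
A move changes at most four entries of $X$, each by $\pm1$. The entry $X(x)$ changes at rate at most
\[
\kappa(x)=\sum_{r\in U}\big[X(x)+p_r(x_r)X_{U\setminus\{r\}}(x_{U\setminus\{r\}})\big].
\]
So Lemma \ref{lem:poincare} gives, for any functions $F_x$,
\begin{equation}\label{eq:var}
\Var\sum_xF_x(X(x))\le C\sum_x\E\Big[\kappa(x)\max_\pm\big(F_x(X(x)\pm1)-F_x(X(x))\big)^2\Big].
\end{equation}
The law of each letter in deck $r$ is at least $(1-\rho)p_r\ge p_r/2$. Hence $\E\kappa(x)\le3d\,m^t(x)$, and for any weights $w$,
\begin{equation}\label{eq:linvar}
\Var\sum_xw(x)X(x)\le C\sum_xw(x)^2m^t(x).
\end{equation}
Letting $t\to\infty$ shows that both bounds also hold under $\pi$, with $m$ in place of $m^t$.

\emph{Step 1: the linear statistic.} Take $w=(m^t-m)/(m^t+m)$. The two means of $\sum_xw(x)X(x)$ differ by
\[
z=\sum_x\frac{(m^t(x)-m(x))^2}{m^t(x)+m(x)}\ge\tfrac12N_U(m^t-m),
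\]
and both variances are at most $Cz$. So the distance is at least $1-C/N_U(m^t-m)$.

Solving \eqref{eq:mean} for the term $V=U$ and inducting on $|U|$ gives $\sum_UN_U(\rho_U\Delta_U)\le C\max_UN_U(m_U^t-m_U)$. Hence there is $L=L(d,\epsilon)$ such that the proposition holds unless
\begin{equation}\label{eq:L}
\sum_UN_U(\rho_U\Delta_U)\le L .
\end{equation}
Assume \eqref{eq:L} from now on, and let $O(\cdot)$ depend on $d$ and $L$.

\emph{Step 2: the quadratic statistic.} Choose $U$, with $|U|\ge2$, such that $\rho_U^4\,\df_U\ge2^{-d}(e^{2c}-L)$. Let
\[
\mathcal D=\{x\in\X_U:m(x)\ge1/2,\text{ all }x_r\ge2\},\qquad Q=\sum_{x\in\mathcal D}\frac{(X(x)-m(x))^2}{m(x)} .
\]
A cell with $m(x)<1/2$ has $|\Delta_U(x)|\ge m(x)$, so it contributes at least $\rho_U^2m(x)/2$ to \eqref{eq:L}. Therefore
\begin{equation}\label{eq:big}
\rho_U^4|\mathcal D|\ge2^{-d}(e^{2c}-L)-2L .
\end{equation}

Put $\omega=\sum_{V\subset U}\rho_V|\Delta_V|\otimes p_{U\setminus V}$. Then $|m^t-m|\le\omega$ and $N_U(\omega)=O(1)$. On $\mathcal D$ this forces $\omega=O(m)$, and so
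\begin{equation}\label{eq:omega}
\sum_{x\in\mathcal D}\frac{\omega(x)^2}{m(x)}=O(1),\qquad\sum_{x\in\mathcal D}\frac{\omega(x)}{m(x)}=O(\sqrt{|\mathcal D|}).
\end{equation}
The second bound follows from the first by Cauchy-Schwarz.

Fix $x\in\mathcal D$, drop it from the notation, and put $Y=X-m$. By \eqref{eq:linvar} and \eqref{eq:omega}, $\E Y^2=O(m)$. The rate $\kappa$ is a linear statistic with weights in $[0,2d]$. So $\Var\kappa\le C\E\kappa$, and $\E\kappa^2=O(m^2)$. Now \eqref{eq:var} and Cauchy-Schwarz give
\[
\E Y^4\le O(m^2)+O(m)\big(1+\sqrt{\E Y^4}\big).
\]
Hence $\E Y^4=O(m^2)$ and $\E[\kappa(2|Y|+1)^2]=O(m^2)$. Another use of \eqref{eq:var} gives $\Var Q=O(|\mathcal D|)$. The same argument applies under $\pi$.

\emph{Step 3: the mean of $Q$.} Keep $x\in\mathcal D$ fixed. Write $p_r=p_r(x_r)\le1/2$ and $v_r=p_r(1-p_r)$. For one deck let $\varphi_a=\one(y_{a,r}=x_r)-p_r$. Since $\sum_a\varphi_a=0$ and $\varphi_a^2=v_r+(1-2p_r)\varphi_a$, for $a\ne a'$ we have
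\[
\mathcal L\varphi_a=-\varphi_a,\qquad
\mathcal L(\varphi_a\varphi_{a'})=-\frac{2(n-1)}n\varphi_a\varphi_{a'}-\frac{2v_r+(1-2p_r)(\varphi_a+\varphi_{a'})}n .
\]
Solve these linear equations, and let $\varphi_{a,r}$ denote the values at time $0$. The probability that $a$ and $a'$ both hold the letter $x_r$ at time $t$ is
\[
q_r(a,a')=b_r+z_r+c_r(\varphi_{a,r}+\varphi_{a',r})+\tilde\rho\,\varphi_{a,r}\varphi_{a',r},
\]
where $\tilde\rho=e^{-2t(n-1)/n}$ and
\[
b_r=\frac{p_r(np_r-1)}{n-1}\ge0,\qquad z_r=\frac{\tilde\rho v_r}{n-1},\qquad c_r=\rho p_r-\frac{(1-2p_r)(\rho-\tilde\rho)}{n-2}.
\]
By \eqref{eq:decay}, $\rho^2\le\tilde\rho\le C\rho^2$. Since $np_r\ge m\ge1/2$, we have $b_r+z_r=p_r^2(1+O(1/m))$ and $c_r=\rho p_r(1+O(1/m))$. Defining $q_r(a,a)$ by the same formula,
\[
\E X(X-1)=\sum_{a,a'}\prod_{r\in U}q_r(a,a')-\sum_a\prod_{r\in U}q_r(a,a).
\]

Expand both sums in the quantities $\Sigma_V=\sum_a\prod_{r\in V}\varphi_{a,r}$, for $V\subset U$. Here $\Sigma_\emptyset=n$. For $V\ne\emptyset$,
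\[
\Sigma_V=\sum_{V'\subset V}(-1)^{|V\setminus V'|}\Delta_{V'}\,p_{V\setminus V'},\qquad\text{so}\qquad\rho_Vp_{U\setminus V}|\Sigma_V|\le\omega .
\]
Also $m^t-m=\sum_{V\ne\emptyset}\rho_Vp_{U\setminus V}\Sigma_V$.

In the first sum, the coefficient of $\Sigma_V\Sigma_{V'}$ is $O(\rho_Vp_{U\setminus V}\,\rho_{V'}p_{U\setminus V'})$. The terms with $V,V'$ both nonempty therefore contribute $O(\omega^2)$. The terms with exactly one of them empty contribute
\[
2m\sum_{V\ne\emptyset}\rho_Vp_{U\setminus V}\Sigma_V\,(1+O(1/m))=2m(m^t-m)+O(\omega).
\]
In the second sum, $q_r(a,a)=b_r+nz_r+(2c_r+\tilde\rho(1-2p_r))\varphi_{a,r}$. The constant term is $O(p_r)$ and the coefficient of $\varphi_{a,r}$ is $O(\rho)$. So the second sum is $n\prod_r(b_r+nz_r)+O(\omega)$. Altogether,
\[
\E Y^2=n^2\prod_r(b_r+z_r)-n\prod_r(b_r+nz_r)+m-m^2+O(\omega+\omega^2).
\]
Under $\pi$, the value is $(n^2-n)\prod_rb_r+m-m^2$. Thus
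\[
\E_\pi Y^2-\E Y^2=\sum_{V\ne\emptyset}(n^{|V|+1}-n^2)\prod_{r\in V}z_r\prod_{r\in U\setminus V}b_r+O(\omega+\omega^2).
\]
Every term of the sum is nonnegative. Since $n^{|U|}-n\ge(n-1)^{|U|}$ and $v_r\ge p_r/2$, the term $V=U$ is at least $2^{-d}\rho_U^2m$. Divide by $m$, sum over $\mathcal D$, and use \eqref{eq:omega}:
\[
\E_\pi Q-\E Q\ge2^{-d}\rho_U^2|\mathcal D|-O(\sqrt{|\mathcal D|}).
\]
By \eqref{eq:big}, this exceeds any prescribed multiple of $\sqrt{|\mathcal D|}$ once $c$ is large. Both variances are $O(|\mathcal D|)$, so Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{Discrete Time}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Let $(T_j)$ be the discrete chain started at $T$. Then $H_t(T,\cdot)$ is the law of $T_N$, where $N$ is an independent Poisson variable with mean $\ell=dnt/2$. Fix $0<\delta<\min(\epsilon,1-\epsilon)/3$ and put $b=\lceil\sqrt{\ell/\delta}\rceil$. Then $\P(|N-\ell|>b)\le\delta$. For $t=\tau\pm c$ with $c=c(d,\delta)$, \eqref{eq:decay} gives $b\le C(d,\delta)n$.

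For the lower bound, take $t=\tau-c$ from Proposition \ref{prop:lower}, with accuracy $\delta$. If $\tau<c+1$ there is nothing to prove. The distance to $\pi$ is convex and does not increase with the number of steps. So for $j\le\ell-b$,
\[
1-\delta\le\|H_t(T,\cdot)-\pi\|_{TV}\le\|P^j(T,\cdot)-\pi\|_{TV}+\delta .
\]
Hence $\tm(T,\epsilon)>\ell-b$.

For the upper bound, take $t=\tau+c$ from Proposition \ref{prop:upper}, with accuracy $\delta$. Let $F$ be the indicator of a subset of $\T$ minus its stationary probability. For $j_0\ge1$ put $F^*=\max_{j_0\le j\le j_0+2b+1}|P^jF|\le1$ and $j_1=\lceil\ell\rceil+b+j_0$. On the event $|N-\ell|\le b$ we have $P^{j_1}F(T)=\E[P^{j_1-N}F(T_N)\mid N]$. Hence
\[
|P^{j_1}F(T)|\le\delta+\E F^*(T_N)\le2\delta+\E_\pi F^* .
\]
Moreover,
\[
F^*\le|P^{j_0}F|+|P^{j_0+1}F|+\sum_{j=j_0}^{j_0+2b-1}|P^j(I-P^2)F| .
\]
By Theorem \ref{thm:ev}(a) and (R3), the nontrivial eigenvalues have modulus at most $1-2/(dn)$. Also $|z|^j(1-z^2)\le2/j$ on $[-1,1]$. Taking $\ell^2(\pi)$ norms gives $\E_\pi F^*\le2e^{-2j_0/(dn)}+4b/j_0$. This is at most $\delta$ for some $j_0\le C(d,\delta)n$, and then $\tm(T,\epsilon)\le j_1$.
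\end{proof}

\subsection{Dense Tables and the Worst Case}

\begin{proof}[Proof of Corollary \ref{cor:dense}]
Let $\Phi^\circ(t)=\sum_{|U|\ge2}(\rho_U^2\chi_U^2+\rho_U^4\,\df_U)$, so that $\Phi_T\le\Phi^\circ$. If $h(u,m)\le1\le m$, then $|u|\le2m$, and so $u^2/m\le3h(u,m)$. Thus $\Phi_T(t)\le1$ implies $\Phi^\circ(t)\le3$. It follows that $\tau$ is within $C$ of the first time at which all terms of $\Phi^\circ$ are at most $1$. That time is $\max_U\frac1{2|U|}\log\max(\chi_U^2,\sqrt{\df_U})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:worst}]
Let $b_r$ be the number of cards in deck $r$ whose letter is not major, and let $b$ be the second largest of the $b_r$. Then $n-\lambda_1^r\le b_r\le2(n-\lambda_1^r)$ and
\begin{equation}\label{eq:b}
\rho^4b\le\Phi^*(t)\le\rho^2b .
\end{equation}
Let $T^*$ be the table obtained by giving individual $a$ the $a$th card of every sorted deck. We show that $\Phi_T\le C\Phi^*$ for all $T$, and that $\Phi^*\le C\Phi_{T^*}$. Since $\Phi^*$ also satisfies the first bound in \eqref{eq:decay}, this gives $\max_T\tau(T)=\tau^*+O(1)$.

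\emph{Upper bound.} Let $N_{U,V}$ be the part of $N_U(\rho_U\Delta_U)$ from the cells whose set of major coordinates is $V$. For $r\in V$, write such a cell as $(1,x')$. Then
\[
\Delta_U(1,x')=\Delta_{U\setminus\{r\}}(x')-\sum_{i\ge2}\Delta_U(i,x').
\]
Since $p_r(1)>1/2$, the properties of $h$ give $N_{U,V}\le4N_{U\setminus\{r\},V\setminus\{r\}}+2N_{U,V\setminus\{r\}}$. So it suffices to consider cells with no major coordinate. Their expected counts add up to at most $b$, and in particular $\df_U\le b$.

For such a cell, let $w$ be the second largest of the numbers $1/p_r(x_r)$, $r\in U$. Since $T_U(x)\le n\min_rp_r(x_r)$, we have $T_U(x)/m_U(x)\le w^{|U|-1}$. Hence, at this cell,
\[
h(\rho_U\Delta_U,m_U)\le\rho^4m_U+T_U\min(\rho_U,\rho_U^2w^{|U|-1})\le\rho^4m_U+T_U\min(\rho^2,\rho^4w).
\]
For the last step, treat $\rho^2w\le1$ and $\rho^2w>1$ separately. Now sum over the cells, grouping the individuals by a pair of decks in which they hold their two rarest letters. A sum of minima of two sequences is largest when they are sorted alike. With \eqref{eq:b}, this gives $\Phi_T\le C\Phi^*$.

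\emph{Lower bound.} Let $U=\{r,r'\}$ attain the maximum in $\Phi^*(t)$, and let $z_a$ be the terms of that sum. They are nonincreasing in $a$. The rows, columns and nonempty cells of $T_U^*$ are intervals of individuals. Call a cell \emph{good} if its size is at least a quarter of the smaller of its row and column.

Every nonempty cell is a final segment of its row or of its column. So a cell that is not good lies in the last quarter of a row or of a column. Consequently at least half of every initial segment of $[n]$ lies in good cells. By summation by parts, the individuals in good cells carry at least half of $\sum_az_a$.

Let $w=\min(w_r(a),w_{r'}(a))$, which is constant on each cell. In a good cell with $w\ge8$ we have $T^*_U/m_U\ge w/4\ge2$, and therefore $h(\rho^2\Delta_U,m_U)\ge T_U^*z_a/32$.

The individuals with $w<8$ contribute at most $8\rho^4b'$ to $\sum_az_a$, where $b'=\min(b_r,b_{r'})$. In each of the two decks, choose an initial run of whole letters whose size lies in $[b'/4,3n/4]$. The resulting rectangle of cells holds $u\ge b'/4$ individuals, where $u$ is the smaller of the two sizes. Its expected count is at most $3u/4$. By subadditivity,
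\[
N_U(\rho^2\Delta_U)\ge h(\rho^2u/4,3u/4)\ge\rho^4b'/64 .
\]
Thus $\Phi^*\le C\Phi_{T^*}$.

\emph{Cutoff.} By \eqref{eq:b}, $\frac14\log b\le\tau^*\le\frac12\log b$. If $b\to\infty$, cutoff follows. If $b$ is bounded along a subsequence, then $\max_T\tm(T,1/4)$ is at most a constant times $n$ there. By Theorem \ref{thm:ev}, $1-4/(dn)$ is an eigenvalue: take $\nu^1=\nu^2=(n-1,1)$ and all other $\nu^r=(n)$. So the worst-case distance after $j$ steps is at least $\frac12(1-4/(dn))^j$. This stays bounded away from zero at every fixed multiple of $n$, which rules out cutoff.
\end{proof}

\section{Further Directions}\label{sec:future}

Three questions are not settled here. The first is the limit profile from a general starting table, which would have to combine the two effects in \eqref{eq:Phi}. The second is the regime in which $d$ grows with $n$, where the constants above are not uniform. The third is whether a similar formula holds for log-linear models that fix higher-order margins, such as decomposable models.

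\end{document}
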